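# A short convergence proof for the Riemannian rank-adaptive method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence theorem of Zhou, Huang, Gallivan, Van Dooren, and Absil for their Riemannian rank-adaptive method. Under the hypotheses of that theorem, notably a compact sublevel set and a radial Lipschitz condition on the retracted cost, we show that in every infinite run the lower limit of the projected gradient norm is at most the rank-increase threshold $\epsilon_2$. This improves the original bound $\sqrt{1+1/\epsilon_1^2}\,\epsilon_2$ and is sharp. The proof uses one monotone quantity and one short argument for each branch of the algorithm.

**Keywords:** low-rank optimization; rank-adaptive method; Riemannian optimization; global convergence; Armijo backtracking

## 1 Introduction

Given a submanifold $\mathcal M$ of $\mathbb R^{p\times q}$ and an integer $k\le\min(p,q)$, the problem of interest is

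$$\min_{X\in\mathcal M_{\le k}} f(X),\tag{1}$$

where $f$ is real valued and

$$\mathcal M_{\le r}:=\{X\in\mathcal M\mid \operatorname{rank}X\le r\},\qquad \mathcal M_{r}:=\{X\in\mathcal M\mid \operatorname{rank}X= r\}.$$

Matrix completion [Van13] is a familiar instance.

Schneider and Uschmajew [SU15] analyzed line-search methods for (1) when $\mathcal M=\mathbb R^{p\times q}$. For general $\mathcal M$, Zhou, Huang, Gallivan, Van Dooren, and Absil [ZHG+16], building on [Zho15], proposed a Riemannian rank-adaptive method (RRAM) that alternates fixed-rank optimization with rank updates. Let $s(X)$ be the norm of the projection of the negative gradient onto the tangent cone to $\mathcal M_{\le k}$ at $X$. Their main result [ZHG+16, Theorems 2 and 3] is that, under Assumptions 1–6 recalled below, every infinite sequence of iterates satisfies

$$\liminf_{n\to\infty}s(X_n)\le\sqrt{1+1/\epsilon_1^2}\;\epsilon_2,\tag{2}$$

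where $\epsilon_1>0$ and $\epsilon_2\ge0$ are the parameters of the rank-increase test. They first treat $\epsilon_2=0$, in four subcases, and then reduce the general statement to that case by a trigonometric estimate.

We are not aware of a later proof of (2); subsequent work has mostly concerned other algorithms. Gao and Absil [GA22] designed a variant for matrix completion and left convergence aside. Levin, Kileel, and Boumal [LKB23] showed that $s$ can tend to zero along a sequence whose limit is not stationary, and methods that avoid this are given in [OGA26]. Gao, Peng, and Yuan [GPY23, §6.5] analyzed a monotone rank-adaptive method for Tucker tensors. Their proof, like ours, asks which branch recurs infinitely often and uses a subsequence along which the fixed-rank gradient tends to zero.

In this paper, we prove (2) under the same assumptions by a shorter route. First, we do not show that any limit point is critical. The tests performed by RRAM already bound $s(X_n)$, for all $\epsilon_2\ge0$ at once, so the convergence theory of the fixed-rank solver is not needed. Second, the nonmonotonicity of RRAM is handled by a single nonincreasing ceiling on the cost. Third, the original contradiction argument for the line search is replaced by one step size that is always accepted. As a by-product, the bound improves to $\epsilon_2$ and holds along an explicit subsequence.

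Several ingredients are not ours. Two observations come from [ZHG+16]: a fixed fraction of each Armijo decrease survives later truncations, and a truncation near a rank-deficient limit point is eventually accepted. Lemma 1 is standard; see [SU15, §2.1] and [ZHG+16, Lemma 1]. Bounding Armijo steps from below is classical, and a Riemannian version appears in [BAC19]. All these facts are proved here in the form needed.

Section 2 fixes the setting and Section 3 recalls the algorithm. The proof is in Section 4. Section 5 shows that the bound is attained, and Section 6 concludes.

## 2 Notation, Definitions, and Standing Assumptions

We use the Frobenius inner product and norm, and write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of $X$. Assumptions are numbered as in [ZHG+16].

**Assumption 1.** *For $1\le r\le k$, the closure of $\mathcal M_r$ lies in $\mathcal M_{\le r}$.*

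**Assumption 2.** *For $1\le r\le k$, the set $\mathcal M_r$ is a submanifold of $\mathbb R^{p\times q}$.*

**Assumption 3.** *The function $f$ extends to a $C^1$ function $f_{\mathrm F}$ on a neighborhood of $\mathcal M_{\le k}$ in $\mathcal M$.*

Let $g(X)$ be the Riemannian gradient of $f_{\mathrm F}$ at $X$. For $X\in\mathcal M_r$, the Riemannian gradient $g_r(X)$ of $f|_{\mathcal M_r}$ is the orthogonal projection of $g(X)$ onto $\mathrm T_X\mathcal M_r$.

The tangent cone $\mathrm T_XS$ consists of the velocities $\gamma'(0)$ of $C^1$ curves with $\gamma(0)=X$ and $\gamma(u)\in S$ for small $u>0$. Since the rank is lower semicontinuous, $\mathrm T_X\mathcal M_{\le r}=\mathrm T_X\mathcal M_r$ for $X\in\mathcal M_r$.

The stationarity measure $s(X)$ is the norm of any point of $\mathrm T_X\mathcal M_{\le k}$ nearest to $-g(X)$; by Lemma 1, the choice is immaterial. As in [ZHG+16], the nearest points that occur here and in the algorithm are taken to exist.

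**Definition 1** (rank-related retraction). A map $\tilde R:\mathrm T\mathcal M\to\mathcal M$ is a *rank-related retraction* if each point of $\mathcal M_{\le k}$ has a neighborhood $\mathcal U$ in $\mathcal M_{\le k}$ and a number $\delta>0$ with the following property. For every $X\in\mathcal U$ and every unit vector $\xi\in\mathrm T_X\mathcal M_{\le k}$, the curve

$$\gamma_{X,\xi}(u):=\tilde R_X(u\xi),\qquad 0\le u<\delta,$$

is $C^1$, starts at $X$ with velocity $\xi$, and lies in $\mathcal M_{\le j}$ for every $j$ such that $\xi\in\mathrm T_X\mathcal M_{\le j}$.

Such a map $\tilde R$ is fixed from now on.

## 3 The Riemannian Rank-Adaptive Algorithm

### 3.1 Algorithm description

For $\Delta\in(0,1)$, let $\operatorname{Trunc}(X,\Delta)$ return a pair $(Y,j)$. Here $j$ is the number of positive singular values of $X$ that are at least $\Delta\sigma_1(X)$, and $Y$ is a point of $\mathcal M_{\le j}$ nearest to $X$. In particular, $j\le\operatorname{rank}X$.

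Algorithm 1 below is [ZHG+16, Algorithm 3], whose line numbers are given in brackets, with one change of notation. The original stores two numbers $f_{\rm ref}$ and $\delta_{\rm ref}$, but uses them only through

$$c:=f_{\rm ref}-c_{\mathrm R}\delta_{\rm ref}.$$

We store $c$ instead and call it the *ceiling*.

---

**Algorithm 1** (RRAM)

**Require:** $X_{\rm in}\in\mathcal M_{\le k}$; $\epsilon_1,\epsilon_3,\bar\alpha>0$; $\epsilon_2\ge0$; $c_{\mathrm A},c_{\mathrm R},\beta,\sigma,\tau_1,\tau_2,\Delta_0\in(0,1)$.

Set $\Delta\leftarrow\Delta_0$ and $(\tilde X_0,r)\leftarrow\operatorname{Trunc}(X_{\rm in},\Delta)$. For $n=0,1,2,\dots$, perform the fixed-rank phase and then exactly one of the branches (A), (B), (C).

**Fixed-rank phase** [line 3]. Run a Riemannian solver on $\mathcal M_r$ from $\tilde X_n$ until it reaches a point $X_n$ with $\sigma_r(X_n)<\Delta\sigma_1(X_n)$ (flag 0) or, failing that, $\|g_r(X_n)\|<\epsilon_3$ (flag 1). If $n=0$, set $c\leftarrow f(\tilde X_0)-c_{\mathrm R}\big(f(\tilde X_0)-f(X_0)\big)$.

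**(A) Armijo step** [lines 5–11], if the flag is 1, $r<k$, and

$$\|g(X_n)-g_r(X_n)\|>\max\{\epsilon_1\|g_r(X_n)\|,\epsilon_2\}.\tag{3}$$

1. Choose $\epsilon_4<\epsilon_1$. For $\tilde r=r,r+1,\dots$, let $\eta_n$ be a point of $\mathrm T_{X_n}\mathcal M_{\le\tilde r}$ nearest to $-g(X_n)$, stopping as soon as
$$\tilde r=k\quad\text{or}\quad\|g(X_n)+\eta_n\|\le\epsilon_4\|\eta_n\|.\tag{4}$$
2. Let $t_n$ be the largest $t\in\{\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots\}$ such that
$$\tilde R_{X_n}(t\eta_n)\in\mathcal M_{\le\tilde r}\quad\text{and}\quad f(X_n)-f(\tilde R_{X_n}(t\eta_n))\ge\sigma t\langle-g(X_n),\eta_n\rangle.\tag{5}$$
3. Choose $\tilde X_{n+1}\in\mathcal M_{\le\tilde r}$ such that
$$d_n:=f(X_n)-f(\tilde X_{n+1})\ge c_{\mathrm A}\big(f(X_n)-f(\tilde R_{X_n}(t_n\eta_n))\big).\tag{6}$$
4. Set $r\leftarrow\operatorname{rank}\tilde X_{n+1}$, $c\leftarrow f(X_n)-c_{\mathrm R}d_n$, and $\Delta\leftarrow\Delta_0$.

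**(B) Tightening** [line 13], if the flag is 1 and (A) does not apply. Set $\epsilon_3\leftarrow\tau_1\epsilon_3$ and $\tilde X_{n+1}\leftarrow X_n$.

**(C) Truncation** [lines 16–21], if the flag is 0. Compute $(Y,j)\leftarrow\operatorname{Trunc}(X_n,\Delta)$. While $f(Y)\ge c$, set $\Delta\leftarrow\tau_2\Delta$ and recompute $(Y,j)$. Then set $\tilde X_{n+1}\leftarrow Y$ and $r\leftarrow j$.

---

Two degenerate situations are left implicit in [ZHG+16]. If $\operatorname{rank}\tilde X_n<r$, we let the fixed-rank phase return $X_n=\tilde X_n$ with flag 0. If $r=0$, it returns $X_n=0$ with flag 1, and $g_0(0):=0$.

**Assumption 4.** *(a) The fixed-rank solver decreases $f$ whenever it moves. (b) If it is run indefinitely on $\mathcal M_r$, then $g_r$ vanishes at each of its limit points in $\mathcal M_r$.*

### 3.2 Termination

**Assumption 5.** *The set $K:=\{X\in\mathcal M_{\le k}\mid f(X)\le f(\tilde X_0)\}$ is compact.*

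Like the theorems of [ZHG+16], ours concerns an *infinite run*: every iteration is completed, and the optional stop in line 13, omitted above, is never taken. Assumptions 1 and 4(b) serve in [ZHG+16, §3.2] to show that the fixed-rank phase ends. Once an infinite run is given, we have no use for them.

For such a run, we write $A$, $B$, $C$ for the sets of indices $n$ at which the corresponding branch is executed.

## 4 Convergence Analysis

Two short lemmas precede the theorem. The first concerns projections onto a cone.

**Lemma 1.** *If $\eta$ is a point of a cone $T$ nearest to $v$, then $\langle v,\eta\rangle=\|\eta\|^2=\|v\|^2-\|v-\eta\|^2$.*

*Proof.* The function $t\mapsto\|v-t\eta\|^2$ attains its minimum over $t>0$ at $t=1$. Its derivative there is zero, so $\langle v-\eta,\eta\rangle=0$, and both equalities follow. □

Thus $s$ is well defined, and

$$s(X)\le\|g(X)\|\ \text{ on }\mathcal M_{\le k},\qquad s(X)=\|g_k(X)\|\ \text{ on }\mathcal M_k.\tag{7}$$

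The second lemma rests on the fact that the cost stays below the ceiling, which never rises.

**Lemma 2.** *Under Assumptions 2, 3, 4(a), and 5, every infinite run satisfies $X_n\in K$ for all $n$ and $\sum_{n\in A}t_n\|\eta_n\|^2<\infty$.*

*Proof.* For $n\in A$, conditions (5) and (6) and Lemma 1 give

$$d_n\ge c_{\mathrm A}\sigma t_n\|\eta_n\|^2\ge0.\tag{8}$$

Let $c_n$ be the ceiling after the fixed-rank phase of iteration $n$, so that $f(X_0)\le c_0\le f(\tilde X_0)$. Suppose that $f(X_n)\le c_n$. If $n\in A$, then $c_{n+1}=f(X_n)-c_{\mathrm R}d_n$, whence

$$f(\tilde X_{n+1})\le c_{n+1}\le c_n-c_{\mathrm R}d_n.$$

If $n\in B\cup C$, then $f(\tilde X_{n+1})\le c_n=c_{n+1}$ by construction. In both cases, Assumption 4(a) gives $f(X_{n+1})\le c_{n+1}$.

By induction, $f(X_n)\le c_n\le f(\tilde X_0)$ for all $n$, so $X_n\in K$ and $c_n\ge\min_Kf$. Telescoping yields $c_{\mathrm R}\sum_{n\in A}d_n\le c_0-\min_Kf$, and (8) concludes the proof. □

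The last hypothesis of [ZHG+16] controls the cost along the curves of Definition 1.

**Assumption 6.** *Each point of $\mathcal M_{\le k}$ has a neighborhood $\mathcal U$ in $\mathcal M_{\le k}$ and numbers $\delta,L>0$ such that, for every $X\in\mathcal U$ and every unit vector $\xi\in\mathrm T_X\mathcal M_{\le k}$,*

$$|(f\circ\gamma_{X,\xi})'(u)-(f\circ\gamma_{X,\xi})'(0)|\le Lu\qquad(0\le u<\delta).$$

**Theorem 3.** *Under Assumptions 2, 3, 4(a), 5, and 6, consider an infinite run of Algorithm 1 with any $\epsilon_2\ge0$. Then the set $A\cup B$ of iterations with flag 1 is infinite, and*

$$\limsup_{n\to\infty,\ n\in A\cup B}s(X_n)\le\epsilon_2.$$

*In particular, $\liminf_{n\to\infty}s(X_n)\le\epsilon_2$, so (2) holds.*

*Proof.* The theorem follows from three claims, one for each branch.

- Claim A: if $A$ is infinite, then $s(X_n)\to0$ along $A$.
- Claim B: if $B$ is infinite, then $\limsup s(X_n)\le\epsilon_2$ along $B$.
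- Claim C: the set $C$ does not contain all large $n$.

*Claim A (details).* Cover $K$ by finitely many neighborhoods on which both Definition 1 and Assumption 6 apply. This gives $\delta$ and $L$ valid for all $X\in K$. Fix $t\in\{\bar\alpha,\bar\alpha\beta,\dots\}$ such that

$$t\max_K\|g\|<\delta\quad\text{and}\quad tL\le1-\sigma.$$

Let $n\in A$ with $\eta_n\ne0$. Put $\xi:=\eta_n/\|\eta_n\|$, $\gamma:=\gamma_{X_n,\xi}$, and $u:=t\|\eta_n\|$. By Lemma 1, $u<\delta$ and $(f\circ\gamma)'(0)=\langle g(X_n),\xi\rangle=-\|\eta_n\|$. Hence $\gamma(u)=\tilde R_{X_n}(t\eta_n)$ lies in $\mathcal M_{\le\tilde r}$, and the mean value theorem gives

$$f(X_n)-f(\gamma(u))\ge u(\|\eta_n\|-Lu)=t(1-tL)\|\eta_n\|^2\ge\sigma t\|\eta_n\|^2.$$

So $t$ satisfies (5), and $t_n\ge t$. Lemma 2 now shows that $\eta_n\to0$ along $A$. Finally, by (4) and (7), either $s(X_n)=\|\eta_n\|$ or $s(X_n)\le\|g(X_n)\|\le(1+\epsilon_1)\|\eta_n\|$.

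*Claim B (details).* Let $n\in B$, so that $\|g_r(X_n)\|<\epsilon_3$. If $r=k$, then $s(X_n)<\epsilon_3$ by (7). Otherwise (3) fails, and

$$s(X_n)\le\|g_r(X_n)\|+\|g(X_n)-g_r(X_n)\|\le\epsilon_2+(1+\epsilon_1)\epsilon_3.$$

The tolerance $\epsilon_3$ is multiplied by $\tau_1$ at each index in $B$ and is changed nowhere else. It therefore tends to zero.

*Claim C (details).* Suppose that $n\in C$ for all $n\ge N$. From then on, $c$ is constant and $r$ is nonincreasing. Increasing $N$, we may assume that $r$ is constant too. Then $\tilde X_{n+1}$ is a point of $\mathcal M_{\le r}$ nearest to $X_n$, that is, $\tilde X_{n+1}=X_n$. Assumption 4(a) and the exit test of (C) give

$$f(X_n)\le f(X_N)=f(\tilde X_{N+1})<c\qquad(n\ge N).$$

Let $(Y_n,j_n)=\operatorname{Trunc}(X_n,\Delta_n)$ be the first trial of iteration $n\ge N$, where $\Delta_n$ is the threshold on entering that iteration. Since the flag is 0, we have $j_n<r$. Since $r$ does not drop, this trial is rejected. Hence $f(Y_n)\ge c$ and $\Delta_{n+1}\le\tau_2\Delta_n$, so $\Delta_n\to0$.

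By Lemma 2, we may pass to a subsequence along which $X_n\to X_*\in K$. Singular values are continuous and $\Delta_n\sigma_1(X_n)\to0$, so eventually $j_n\ge\operatorname{rank}X_*$. Then $X_*\in\mathcal M_{\le j_n}$, which gives $\|Y_n-X_n\|\le\|X_*-X_n\|$. Thus $Y_n\to X_*$ as well, and the continuity of $f$ yields

$$c\le f(X_*)\le f(X_N)<c,$$

a contradiction. □

Taking $\epsilon_2=0$ gives [ZHG+16, Theorem 2], and the general case contains [ZHG+16, Theorem 3].

## 5 Example

The bound $\epsilon_2$ cannot be lowered under Assumptions 1–6. Let $\mathcal M$ be the space of diagonal $2\times2$ matrices, let $k=2$, and set

$$f(X)=\tfrac12\|X-\operatorname{diag}(1,\epsilon_2)\|^2,\qquad\tilde R_X(\xi)=X+\xi.$$

If $\xi\in\mathrm T_X\mathcal M_{\le j}$, then the supports of $X$ and $\xi$ together occupy at most $j$ diagonal positions. Hence $\tilde R$ is a rank-related retraction. Assumptions 1, 2, 3, and 5 are immediate, and Assumption 6 holds with $L=1$. As the solver, take Riemannian steepest descent with Armijo backtracking, which satisfies Assumption 4.

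Start from $X_{\rm in}=\operatorname{diag}(1,0)$. At this point $r=1$, $g=\operatorname{diag}(0,-\epsilon_2)$, and $g_1=0$. The fixed-rank phase returns its input with flag 1, and (3) fails. Branch (B) is therefore executed forever, and $s(X_n)=\|g(X_n)\|=\epsilon_2$ for all $n$.

## 6 Conclusions and perspectives

We have proved the convergence theorem of [ZHG+16] under its original hypotheses, with the optimal bound $\epsilon_2$. Armijo steps have summable decreases, tightening steps certify approximate stationarity, and truncation steps cannot exclude the other two forever.

Two limitations of the original theorem remain. The conclusion concerns the values $s(X_n)$, and says nothing about stationarity at a rank-deficient limit point [LKB23]. Moreover, Assumption 6 is a real restriction: Olikier, Gallivan, and Absil [OGA23, Proposition 7.21] showed that, on the full matrix space, no rank-related retraction makes it hold for every analytic cost. Our proof uses it only to keep the steps $t_n$ away from zero, so any other condition with that effect could replace it.
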